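\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Jls}{J^{\rm ls}}
\newcommand{\Jsvm}{J^{\rm svm}}

\title{Discriminative Similarity for Kernel Machines:\\ When the Generalization Bound Is a Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

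\begin{document}
\maketitle

\begin{abstract}
Similarity-based clustering and semi-supervised learning look for a labeling with a small graph cut. Discriminative methods look for a labeling on which a classifier has a small generalization bound. We determine when these objectives agree up to constant factors for the standard radial kernels. For classifiers with bounded outputs and a Laplace or Mat\'ern kernel, we construct one explicit similarity from the unlabeled data whose cut is within a constant factor of the optimized margin bound, for all labelings at once. The factor depends on the intrinsic dimension of the data, and not on the ambient dimension, the sample size, the number of classes, the bandwidth or the regularization. Minimum cuts therefore give a constant-factor approximation to the best hypothetical labeling in semi-supervised learning. The same similarity describes kernel least squares on well-spread data. For the Support Vector Machine, whose outputs are unbounded, there is a sharp threshold: with smoothness $\nu$ in $\R^d$, its objective is a cut if and only if $d+2\nu<3$. Above the threshold, and for the Gaussian kernel, the transductive problem is NP-hard to approximate within a polynomial factor in every fixed dimension $d\ge2$.
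\end{abstract}

\section{Introduction}

Two principles are widely used to label unlabeled data. Similarity-based methods, such as spectral clustering \citep{Ng01}, minimum cuts \citep{Blum01} and label propagation \citep{Zhu03}, keep the similarity between different classes small. They have efficient algorithms, but the user has to supply the similarity. Discriminative methods, such as transductive and unsupervised Support Vector Machines (SVMs) \citep{Joachims99,Xu04} and discriminative least squares \citep{Bach07}, train a classifier on each hypothetical labeling and prefer the labeling that is easiest to learn. Their objective comes from learning theory, but it is difficult to optimize.

\citet{Yang17} proposed to derive the first principle from the second; see also \citet{Yang22}. They wrote a generalization bound for a weighted kernel classifier as a sum, over pairs of points with different labels, of a \emph{discriminative similarity}. Their derivation takes the margin parameter so large that the loss can be treated as linear. The resulting similarity also depends on the weights of the classifier, which depend in turn on the labeling. It thus remains open whether the best bound attainable on a labeling is the cut of any fixed graph, and whether minimizing a cut finds a nearly optimal labeling.

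This paper answers both questions. \textit{We require a single nonnegative similarity, computed without labels, whose cut bounds the optimized objective from above and from below for every labeling.} Our main result, Theorem~\ref{thm:main}, constructs such a similarity for every Mat\'ern kernel and every data set, with constants controlled by the intrinsic dimension. It keeps one property of the classifier of \citet{Yang17}, namely that its outputs are bounded, and this property turns out to be decisive. Without it, a discriminative similarity still exists for least squares on well-spread data (Theorem~\ref{thm:ls}). For the SVM it exists exactly when $d+2\nu<3$ (Theorem~\ref{thm:svm}), and above that threshold the search itself is inapproximable (Theorem~\ref{thm:hard}).

Earlier links between the two principles mostly concern local rules or limits. \citet{Blum01} relate cuts to the leave-one-out error of nearest neighbor rules, and \citet{Yang14} derive similarities from nearest neighbor and plug-in classifiers. \citet{Hofmeyr18} recovers a maximum margin partition from spectral clustering as the bandwidth vanishes, and \citet{Kveton10} train an SVM on labels obtained from a graph. \citet{Karnin12} exclude an approximation scheme for the linear unsupervised SVM in growing dimension. We know of no earlier two-sided comparison, uniform over data sets and labelings, between a cut and an objective regularized by a kernel norm.

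The closest result in analysis is due to \citet{Jonsson94}, who describes traces of Besov functions by sums of pairwise differences when smoothness and dimension are small. Theorem~\ref{thm:main} needs no such restriction because labels are discrete and outputs are bounded. Norms of Laplace interpolants were estimated through nearest neighbor distances by \citet{Rakhlin19}. Our proofs use Whitney-type constructions, a Landau--Kolmogorov inequality, random projections of doubling sets as in \citet{Indyk07}, and the turning bands representation of \citet{Matheron73}. Our local scales resemble the facility location radii of \citet{Mettu03}. The positive side of the threshold rests on a theorem of \citet{Bourdaud91} and \citet{Oswald92}.

Section~\ref{sec:framework} sets up the framework, and Section~\ref{sec:main} constructs the similarity and states the main theorem. Section~\ref{sec:ls} treats least squares and Section~\ref{sec:svm} treats SVMs. Section~\ref{sec:app} gives the algorithmic consequences, Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

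\section{Discriminative Similarity Framework}\label{sec:framework}

\subsection{The Generalization Bound of a Hypothetical Labeling}

The data are distinct points $X=\{x_1,\dots,x_n\}\subset\R^d$ with weights $w_i>0$. We write $\mu(A)=\sum_{x_i\in A}w_i$ and $m=\mu(X)$. A hypothetical labeling is a vector $y\in\{1,\dots,c\}^n$. Let $K(x,x')=\kappa(|x-x'|)$ be a continuous positive semi-definite kernel with $\kappa(0)=1$. Its Reproducing Kernel Hilbert Space (RKHS) is $\cH$, with norm $\|\cdot\|$. Fix $\gamma\in(0,\frac12]$ and let $\Phi(t)=\min\{1,\max\{0,1-t\}\}$.

\begin{definition}\label{def:J}
A bounded kernel classifier has scores $h(x,a)=b_a+f_a(x)$ for $1\le a\le c$, where $b_a\in\R$, $f_a\in\cH$, and $\sum_a|h(x,a)|\le1$ for all $x\in\R^d$. Its margin is $\rho_h(x,a)=h(x,a)-\max_{a'\ne a}h(x,a')$ and its regularizer is $\Omega(h)=\sum_a\|f_a\|^2$. The objective of a labeling is
\begin{equation}\label{eq:J}
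J(y)=\inf_h\Big\{\Omega(h)+\sum_{i=1}^n w_i\,\Phi\big(\rho_h(x_i,y_i)/\gamma\big)\Big\}.
\end{equation}
\end{definition}

The loss and the regularizer are those of \citet{Yang17}. Their scores $\sum_{i:y_i=a}\alpha_iK(x,x_i)$, with $\alpha$ a probability vector, are bounded kernel classifiers whenever $K\ge0$. The weights $w_i$ play the role of the inverse regularization parameter.

\begin{remark}
The objective is a generalization bound. Suppose $\kappa$ vanishes at infinity, so that $\sum_a|b_a|\le1$, and $m$ is an integer. Run the multiclass perceptron with kernel $K+1$ on $m$ independent draws from $\mu/m$, labeled by $y$. Its number of mistakes is at most twice the hinge loss plus four times the squared norm of any comparator \citep{Crammer03}. With the comparator $h/\gamma$, this shows that a random iterate has expected error at most $4(J(y)+1)/(\gamma^2m)$.
\end{remark}

\begin{definition}\label{def:cut}
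For a symmetric matrix $S$ with nonnegative entries, let $\cut_S(y)=\sum_{i<j}S_{ij}\one_{y_i\ne y_j}$. An objective is a cut on $\R^d$ if there is a constant $C$ with the following property. For every weighted data set in $\R^d$ there is such a matrix $S$ for which the objective lies between $C^{-1}\cut_S(y)$ and $C\cut_S(y)$ for all $y$.
\end{definition}

\subsection{Kernels and Intrinsic Dimension}

The Gaussian kernel has $\kappa(t)=e^{-t^2/2}$. Let $\nu>0$ and $\beta=2\nu$. The Mat\'ern kernel of smoothness $\nu$ is the mixture of Gaussians
\begin{equation}\label{eq:matern}
\kappa(t)=\int_0^\infty e^{-u^2t^2/2}\,\psi(u)\,du,\qquad \psi(u)\propto u^{-\beta-1}e^{-1/(2u^2)}.
\end{equation}
It decays exponentially, and $\nu=\frac12$ gives the Laplace kernel $e^{-t}$. Its spectral density on $\R^d$ is proportional to $(1+|\xi|^2)^{-\nu-d/2}$, so $\cH$ is the Sobolev space $H^{\nu+d/2}(\R^d)$. Other bandwidths are obtained by rescaling the data.

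\begin{definition}
Let $k\ge1$. The set $X$ has dimension at most $k$ if, for all $R\ge r>0$, a ball of radius $R$ contains at most $(4R/r)^k$ points of $X$ with mutual distances at least $r$.
\end{definition}

This is the doubling dimension up to a constant factor, and $k=d$ is always admissible.

\section{Discriminative Similarity from the Bound for Bounded Kernel Classifiers}\label{sec:main}

In this section $K$ is a Mat\'ern kernel, except in Proposition~\ref{prop:gauss}, and $X$ has dimension at most $k$. The letter $C$ denotes constants that depend only on $k$, $\nu$ and $\gamma$.

We first organize the data into a tree. Let $r_t=2^{-t}$. Choose $N_0\subseteq N_1\subseteq\cdots$ so that $N_t$ is a maximal subset of $X$ with mutual distances at least $r_t$. Link each point of $N_{t+1}$ to a nearest point of $N_t$. The points of $X$ descending from one point of $N_t$ form a \emph{cell} $Q$ of level $t$. We call that point the center $z_Q$ and put $r_Q=r_t$. The cells of level $t$ form a partition $\cP_t$ of $X$, these partitions are nested, and $Q\subseteq B(z_Q,2r_Q)$. Cells of different levels are regarded as different. For a family $\cM$ of cells let
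\[
\cost(\cM)=\sum_{Q\in\cM}r_Q^{-\beta}.
\]

A bump of height one and width $r$ has squared norm of order $r^{-\beta}$, so it is worth fitting only if it saves that much loss. Accordingly, a cell is \emph{heavy} if $\mu(Q)\ge r_Q^{-\beta}$ and \emph{light} otherwise. The parent of a heavy cell is heavy. A cell is \emph{active} if it has level $0$ or a heavy parent. For $x_i\in Q\in\cP_t$ define
\[
\alpha_i^t=\frac{w_i}{\max\{\mu(Q),r_t^{-\beta}\}}\ \text{ if $Q$ is active},\qquad \alpha_i^t=0\ \text{ otherwise}.
\]
The discriminative similarity is
\begin{equation}\label{eq:S}
S_{ij}=\frac{\alpha_i^0\alpha_j^0}{\sum_l\alpha_l^0}+\sum_{t\ge1}r_t^{-\beta}\,\alpha_i^t\alpha_j^t\,\one_{|x_i-x_j|\le9r_t}.
\end{equation}
It is a sum of weighted window kernels, and each point takes part down to a scale set by the local density. Only $O(\log(2+m))$ levels contribute, so $S$ can be computed in polynomial time. From now on $\cut$ means $\cut_S$ for this matrix.

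The first lemma shows that a classifier pays for every pair that is cut, either through its loss or through its norm. Given $f_1,\dots,f_c\in\cH$, call $(i,j)$ a \emph{jump} if $\max_a|f_a(x_i)-f_a(x_j)|\ge\gamma/2$.

\begin{lemma}\label{lem:lower}
For every $i$ we have $\sum_jS_{ij}\le Cw_i$. For every bounded kernel classifier $h$, the sum of $S_{ij}$ over its jumps is at most $C\,\Omega(h)$.
\end{lemma}

The converse takes two steps. Say that a finite family $\cM$ of cells \emph{separates} $y$ on $X'\subseteq X$ if there is a label $a_0$ such that:
\begin{enumerate}
\item[(i)] every point of $X'$ whose label is not $a_0$ lies in a cell of $\cM$ of level $0$;
\item[(ii)] for every $t\ge0$, if two points of $X'$ have different labels and are within distance $r_t$, then one of them lies in a cell of $\cM$ of level $t$.
\end{enumerate}

\begin{lemma}\label{lem:comb}
For every labeling $y$ there are $X'\subseteq X$ and a family $\cM$ that separates $y$ on $X'$, with $\mu(X\setminus X')+\cost(\cM)\le C\cut(y)$.
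\end{lemma}

\begin{lemma}\label{lem:upper}
If $\cM$ separates $y$ on $X'$, there is a bounded kernel classifier $h$ with $\rho_h(x_i,y_i)\ge\frac12$ for all $x_i\in X'$ and $\Omega(h)\le C\cost(\cM)$.
\end{lemma}

The classifier in Lemma~\ref{lem:upper} is an average of classifiers built on random projections of the data. This is what removes the ambient dimension. The three lemmas give the main result.

\begin{theorem}[The generalization bound is a cut]\label{thm:main}
Let $K$ be a Mat\'ern kernel. There is a constant $C=C(k,\nu,\gamma)$ such that, for every weighted data set of dimension at most $k$ in any $\R^d$, every number of classes and every labeling $y$,
\[
C^{-1}\sum_{i<j}S_{ij}\one_{y_i\ne y_j}\ \le\ J(y)\ \le\ C\sum_{i<j}S_{ij}\one_{y_i\ne y_j},
\]
where $S$ is the similarity \eqref{eq:S}.
\end{theorem}

The smoothness $\nu$ may be arbitrarily large, but the theorem does not extend to the Gaussian kernel used by \citet{Yang17}.

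\begin{proposition}\label{prop:gauss}
For the Gaussian kernel and two classes, $J$ is not a cut on $\R^d$ for any $d$.
\end{proposition}

\section{A Least Squares Perspective}\label{sec:ls}

On well-spread data the square loss controls the size of the outputs by itself, so no constraint is needed. Take two classes, written $y_i=\pm1$, and consider the objective of discriminative least squares \citep{Bach07},
\[
\Jls(y)=\min_{f\in\cH,\ b\in\R}\Big\{\|f\|^2+\sum_iw_i\big(f(x_i)+b-y_i\big)^2\Big\}.
\]

\begin{theorem}[Kernel least squares]\label{thm:ls}
Let $K$ be a Mat\'ern kernel, and let $X\subset\cX$, where $\cX$ is a finite union of convex bodies in $\R^d$. Suppose that $m\ge1$ and that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:regular}
\eta\, m r^d\le\mu(B(x,r))\le\eta^{-1}mr^d\qquad\text{for all }x\in\cX\text{ and }m^{-1/(d+\beta)}\le r\le1.
\end{equation}
Then $C^{-1}\cut(y)\le\Jls(y)\le C\cut(y)$ for all $y\in\{\pm1\}^n$, where $C=C(d,\nu,\eta,\cX)$.
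\end{theorem}

\begin{remark}
Suppose the points are drawn independently from a density bounded above and below on $\cX$, the weights are equal, and $1\le m\le n$. Then Chernoff's inequality and a union bound over a net give \eqref{eq:regular} with probability tending to one. The theorem compares two quadratic forms on sign vectors only, and it does not assert spectral equivalence.
\end{remark}

\section{Extension to Support Vector Machines}\label{sec:svm}

The hinge loss does not penalize large outputs of the correct sign. For $y\in\{\pm1\}^n$ let
\[
\Jsvm(y)=\min_{f\in\cH,\ b\in\R}\Big\{\|f\|^2+\sum_iw_i\max\{0,1-y_i(f(x_i)+b)\}\Big\}.
\]
An SVM can separate two parallel discs at distance $r$ with one steep smooth function, at cost $O(r^{-2})$. If $\Jsvm$ were a cut, three discs with alternating labels would also cost $O(r^{-2})$. The next lemma bounds their cost from below. We write points of $\R^q$ as $(x',z)$ with $z\in\R$.

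\begin{lemma}\label{lem:discs}
Let $q\le3$, let $\sigma$ be the spectral measure of $K$ on $\R^q$, and let $\disc\subset\R^{q-1}$ be a closed ball (a point if $q=1$). Suppose $f+b\ge\frac14$ on $\disc\times\{-r,r\}$ and $f+b\le-\frac14$ on $\disc\times\{0\}$. Then
\[
\|f\|^2\ge\frac1{C\,I(r)},\qquad I(r)=\int|\xi|^{1-q}\min\{1,r|\xi|\}^4\,d\sigma(\xi),
\]
where $C$ depends only on $\disc$. If $\sigma$ has a finite moment of order $a$, where $0<a\le5-q$, then $I(r)=O(r^{q-1+a})$.
\end{lemma}

\begin{theorem}[Threshold for SVMs]\label{thm:svm}
For the Mat\'ern kernel, $\Jsvm$ is a cut on $\R^d$ if and only if $d+2\nu<3$, and in that case the similarity \eqref{eq:S} can be used. For the Gaussian kernel it is not a cut in any dimension. For $d\ge3$ it is not a cut for any nonconstant continuous radial kernel.
\end{theorem}

\section{Applications}\label{sec:app}

Call an objective \emph{tame} if it is $J$ in the setting of Theorem~\ref{thm:main}, $\Jls$ in the setting of Theorem~\ref{thm:ls}, or $\Jsvm$ for a Mat\'ern kernel with $d+2\nu<3$. Consider any set of admissible labelings. An $A$-approximate minimizer of $\cut$ over this set is a $C^2A$-approximate minimizer of a tame objective. The similarity is computed once, with no alternation between labels and classifier.

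\subsection{Application to Data Clustering}

Clustering needs a balance condition to exclude the constant labeling. Minimum bisection has an $O(\log n)$-approximation \citep{Racke08}, and uniform sparsest cut has an $O(\sqrt{\log n})$-approximation \citep{Arora09}. Applying them to $S$ gives the following.

\begin{corollary}
For two clusters of equal size, a tame objective can be minimized in polynomial time within a factor $O(\log n)$. Its ratio to the product of the two cluster sizes can be minimized within a factor $O(\sqrt{\log n})$.
\end{corollary}

\subsection{Application to Semi-Supervised Learning}

Here a labeling must agree with some given labels. Merge the labeled points of each class into one terminal. Minimizing $\cut$ is then a minimum cut problem for two classes. In general it is a multiway cut problem, which has a $2$-approximation \citep{Dahlhaus94}.

\begin{corollary}\label{cor:ssl}
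Among the labelings that extend the given labels, a tame objective can be minimized in polynomial time within a constant factor. For $J$ the factor depends only on $k$, $\nu$ and $\gamma$.
\end{corollary}

Above the threshold of Theorem~\ref{thm:svm}, the configuration that rules out a similarity also rules out every other efficient method, unless P${}={}$NP.

\begin{theorem}[Hardness above the threshold]\label{thm:hard}
Fix $d\ge2$. Let $K$ be the Gaussian kernel, or a Mat\'ern kernel with $d+2\nu>3$. There is $\varepsilon>0$ such that it is NP-hard to approximate within a factor $n^\varepsilon$ the minimum of $\Jsvm$ over the labelings that extend given labels, even when all weights are equal.
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

For bounded classifiers with a Mat\'ern kernel, the best generalization bound of a hypothetical labeling is a graph cut up to constants. This establishes the proposal of \citet{Yang17} in a two-sided form and gives approximation guarantees for the search over labelings. For SVMs with Mat\'ern or Gaussian kernels in dimension $d\ge2$, and assuming P${}\ne{}$NP, the transductive problem has a constant-factor approximation exactly when a discriminative similarity exists, with one possible exception. The exception is the Laplace kernel in the plane, where we show that no similarity exists but leave approximability open. We have not optimized the dependence on the intrinsic dimension, which is at least exponential in our proof.

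\section{Appendix}

We use two consequences of the dimension bound. A ball of radius $R$ meets at most $C(1+R/r_t)^k$ cells of level $t$. Summing over dyadic shells then gives, for $x\in\R^d$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:pack}
\sum_{Q\in\cP_t}\big(1+\epsilon|x-z_Q|/r_t\big)^{-k-1}\le C\epsilon^{-k}.
\end{equation}
Note also that the weights $\alpha^t_i$ sum to at most $1$ over each cell of level $t$.

\subsection{Two Lemmas on Finite Differences}

Fix an integer $D>\max\{k,\beta\}$. Write $\Delta_vf(x)=f(x+v)-f(x)$. A \emph{$D$-th difference in a set $B$} is a functional $f\mapsto\Delta_v^Df(x)$ whose segment $[x,x+Dv]$ lies in $B$.

\begin{lemma}\label{lem:LK}
For $M,\theta>0$ there are an integer $L_0\ge D$ and $\theta'>0$ with the following property. If $u_0,\dots,u_{L_0}\in[-M,M]$ and $|u_1-u_0|\ge\theta$, then $|\Delta^Du_l|\ge\theta'$ for some $l\le L_0-D$.
\end{lemma}

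\begin{proof}
Otherwise take counterexamples with $L_0\to\infty$ and $\theta'\to0$. A subsequence converges pointwise to a bounded infinite sequence with $\Delta^Du=0$ and $|u_1-u_0|\ge\theta$. This sequence is a bounded nonconstant polynomial in $l$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:bessel}
Let $K$ be a Mat\'ern kernel, $f\in\cH$, and $\cF$ a finite family of cells. Suppose each $Q\in\cF$ has a $D$-th difference $\lambda_Q$ in $B(z_Q,Lr_Q)$ with $|\lambda_Qf|\ge\theta'$. Then $\cost(\cF)\le C\|f\|^2$, where $C$ depends only on $k,\nu,D,L,\theta'$.
\end{lemma}

\begin{proof}
Regard $\lambda_Q$ as an element of $\cH$, with its sign chosen so that $\lambda_Qf\ge\theta'$. A derivative of $e^{-|x|^2/2}$ of order $j$ along unit vectors is at most $C_je^{-|x|^2/4}$ in absolute value, in every dimension. A $D$-th difference is both a bounded combination of values and an integral of a $D$-th derivative. So \eqref{eq:matern} gives
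\[
|\langle\lambda_Q,\lambda_{Q'}\rangle|\le C\int_0^\infty\min\{1,ur_Q\}^D\min\{1,ur_{Q'}\}^D\,e^{-u^2\delta^2/4}\,u^{-\beta-1}\,du,
\]
where $\delta$ is the distance between the two segments.

Fix $Q$ and a level $t$ with $r_t\ge r_Q$. For $Q'$ of level $t$ we have $|z_Q-z_{Q'}|\le\delta+2Lr_t$. By \eqref{eq:pack} with $\epsilon=\min\{1,ur_t\}$, the sum of $e^{-u^2\delta^2/4}$ over these $Q'$ is at most $C\min\{1,ur_t\}^{-k}$. Since $D>k$ and $D>\beta$,
\[
\sum_{Q'\in\cF\cap\cP_t}r_t^{-\beta}|\langle\lambda_Q,\lambda_{Q'}\rangle|
\le Cr_t^{-\beta}\int_0^\infty\min\{1,ur_Q\}^Du^{-\beta-1}du\le C(r_Q/r_t)^\beta.
\]
The sum of these bounds over all such $t$ is at most $C$. Let $\lambda=\sum_{Q\in\cF}r_Q^{-\beta}\lambda_Q$. Expand $\|\lambda\|^2$ and charge each pair to its finer cell to get $\|\lambda\|^2\le C\cost(\cF)$. Hence $\theta'\cost(\cF)\le\lambda f\le C\|f\|\cost(\cF)^{1/2}$.
\end{proof}

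\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
The first term of \eqref{eq:S} contributes at most $\alpha_i^0\le w_i$ to $\sum_jS_{ij}$. Level $t\ge1$ contributes at most $Cr_t^{-\beta}\alpha_i^t$. Let $T$ be the first level at which the cell of $x_i$ is light. For $t<T$ that cell has mass at least $r_{T-1}^{-\beta}$, so $r_t^{-\beta}\alpha_i^t\le2^{-\beta(T-1-t)}w_i$. Also $r_T^{-\beta}\alpha_i^T=w_i$, and $\alpha_i^t=0$ for $t>T$. Summing over $t$ proves the first claim.

Every jump has an endpoint at which $\max_a|f_a|\ge\gamma/4$. So the first term of \eqref{eq:S}, summed over jumps, is at most the number of cells of level $0$ that contain such a point. Choose one such point in each of these cells. Their Gram matrix has bounded row sums, by \eqref{eq:pack} and the decay of $\kappa$. The sum of $f_a^2$ over these points is therefore at most $C\|f_a\|^2$, and their number is at most $C\Omega(h)$.

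Call an active cell $Q$ of level $t\ge1$ \emph{split} if there is a jump $(i,j)$ with $x_i\in Q$ and $|x_i-x_j|\le9r_t$. The other terms of \eqref{eq:S}, summed over jumps, are at most $C$ times the cost of the split cells. For a split cell, let $a$ be a class that attains the jump. Apply Lemma~\ref{lem:LK} to $u_l=h(x_i+l(x_j-x_i),a)\in[-1,1]$. It gives a $D$-th difference in $B(z_Q,(2+9L_0)r_Q)$ whose value on $f_a$ is at least $\theta'$ in absolute value. Group the split cells by $a$ and apply Lemma~\ref{lem:bessel} to each group. Their total cost is at most $C\sum_a\|f_a\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comb}}

\begin{proof}
Add a root as the parent of all cells of level $0$. Give the root the label $a_0$ of a random point, chosen with probabilities proportional to $\alpha^0$. Independently, give each heavy cell $Q$ the label of a random point of $Q$, chosen with probabilities $w_i/\mu(Q)$. Let $P(i)$ be the deepest heavy cell that contains $x_i$, and let $\tau(i)$ be its level. If there is none, let $P(i)$ be the root and $\tau(i)=0$.

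Call $x_i$ \emph{discordant} if $y_i$ differs from the label of $P(i)$. Call a heavy cell of level $t$ discordant if its label differs from that of its parent, or if $t\ge1$ and its label differs from that of a heavy cell of level $t$ within distance $r_t$. We claim that
\begin{equation}\label{eq:discord}
\E\big[\mu(\text{discordant points})+\cost(\text{discordant cells})\big]\le C\cut(y).
\end{equation}
We use three facts about the weights of level $t$.
\begin{itemize}
\item In a light active cell, $w_i=r_t^{-\beta}\alpha_i^t$. Every point $x_i$ lies in exactly one light active cell, and its parent is $P(i)$.
\item In a heavy cell, $x_i$ is chosen with probability $\alpha_i^t$.
\item In a heavy cell $P$ of level $t-1$, the point $x_j$ is chosen with probability $w_j/\mu(P)\le2^\beta\alpha_j^t$.
\end{itemize}
For $t\ge1$, the two points being compared lie in one cell of level $t-1$, or in two cells of level $t$ within distance $r_t$. In both cases they are within $9r_t$. So each pair with $y_i\ne y_j$ contributes at most $Cr_t^{-\beta}\alpha_i^t\alpha_j^t\one_{|x_i-x_j|\le9r_t}$ at level $t$. Comparisons with the root produce the first term of \eqref{eq:S}. This proves \eqref{eq:discord}. Fix an outcome that is no larger than the expectation.

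Let $\cM$ consist of the discordant cells and all their ancestors except the root. By a geometric sum, $\cost(\cM)\le C\cut(y)$. Remove $x_i$ if it is discordant, or if it is within $r_{\tau(i)}$ of a cell of $\cM$ of level $\tau(i)$. Let $X'$ be the set of remaining points. A point with $\tau(i)=t$ lies in a light cell of level $t+1$. Hence each $Q\in\cM$ removes mass at most $Cr_Q^{-\beta}$, and $\mu(X\setminus X')\le C\cut(y)$.

If a heavy cell is not in $\cM$, then all its points in $X'$ carry its label, which is also the label of its parent. Points of $X'$ in a light cell of level $0$ have label $a_0$. This proves (i).

For (ii), let $x_i,x_j\in X'$ have different labels, with $|x_i-x_j|\le r_t$ and $\tau(i)\le\tau(j)$. Put $t'=\min\{t,\tau(i)\}$. One of their cells of level $t'$ belongs to $\cM$. For $t'=0$ this follows from (i). For $t'\ge1$ both cells are heavy and within distance $r_{t'}$, so if neither were in $\cM$ we would have $y_i=y_j$. Since $x_i$ was not removed, $t'\ne\tau(i)$. Hence $t'=t$.
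\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Only points of $X'$ are used in this proof. Let $e_1,\dots,e_c$ be the vertices of the probability simplex, and let $\cM_t=\cM\cap\cP_t$.

\emph{Step 1: interpolation in $\R^p$.} Let $G:\R^d\to\R^p$ be linear and injective on $X'$, and put $s=(p+\beta)/2$. Take a smooth $\phi\ge0$ supported in $(-1,1)^p$ whose integer translates sum to $1$. Let $\phi_{t,v}(z)=\phi(z/r_t-v)$ for $v\in\Z^p$.

Start from $g_{-1}\equiv e_{a_0}$. At step $t\ge0$, call $x_i$ \emph{wrong} if $g_{t-1}(Gx_i)\ne e_{y_i}$. Let $U_t$ be the set of $v$ such that $\phi_{t,v}(Gx_i)>0$ for some wrong $x_i$, and let $a(t,v)$ be the label of the first such point. Define
\[
g_t=g_{t-1}+\sum_{v\in U_t}\phi_{t,v}\,\big(e_{a(t,v)}-g_{t-1}\big).
\]
Every $g_t$ takes values in the simplex. Suppose no point with a label other than $y_i$ is mapped within $2\sqrt p\,r_t$ of $Gx_i$. Then every update at $Gx_i$ uses the label $y_i$, and if $x_i$ is wrong these updates have total weight $1$. So $g_t(Gx_i)=e_{y_i}$. Consequently,
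\begin{equation}\label{eq:wrong}
\text{if $x_i$ is wrong at step $t\ge1$, then $|G(x_i-x_j)|\le4\sqrt p\,r_t$ for some $j$ with $y_j\ne y_i$.}
\end{equation}
The process therefore stops at a function $g^G$ with $g^G(Gx_i)=e_{y_i}$ for all $x_i\in X'$.

Let $B_j(t)$ be $r_t^j$ times the largest Euclidean norm of a $j$-th partial derivative of $g_t$. Leibniz's rule gives $B_j(t)\le2^{-j}B_j(t-1)+C(1+\sum_{l<j}B_l(t-1))$ for $j\ge1$. Since $B_0\le1$, induction on $j$ bounds $B_j(t)$ uniformly in $t$ and $c$. The increment $\delta_t=g_t-g_{t-1}$ is supported on a set of volume at most $|U_t|(2r_t)^p$. For a fixed integer $j>s$ it follows that
\[
\int\big(1+(r_t|\xi|)^{2j}\big)|\hat\delta_t(\xi)|^2d\xi\le C|U_t|r_t^p,
\qquad\text{while}\qquad
\sum_{t\ge0}\frac{r_t^{2s}(1+|\xi|^2)^s}{1+(r_t|\xi|)^{2j}}\le C.
\]
Put $u^G=g^G-e_{a_0}=\sum_t\delta_t$. The Cauchy--Schwarz inequality in $t$ gives
\begin{equation}\label{eq:sobolev}
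\|u^G\|_{H^s(\R^p)}^2\le C\sum_{t\ge0}r_t^{-\beta}|U_t|.
\end{equation}

\emph{Step 2: a random projection.} Let $p=\lceil4k+2\beta+2\rceil$, and let $G$ have independent standard Gaussian entries. It is almost surely injective on $X'$. For a cell $Q$ of level $t$ put $\Gamma_Q=1+r_t^{-1}\max_{x\in Q}|G(x-z_Q)|$. Each vector $x-z_Q$ is a sum of links of the tree. Within $Q$ there are at most $C2^{kl}$ links between levels $t+l$ and $t+l+1$, each of length at most $r_{t+l}$. So $\|\Gamma_Q\|_{L^{4p}}\le1+C\sum_{l\ge0}2^{kl/(4p)-l}\le C$.

The density of $Gv$ is at most $|v|^{-p}$, so $\E(1+|Gv|)^{-2p}\le C(1+|v|)^{-p}$. By the Cauchy--Schwarz inequality, for any cells $Q,Q'$ and any $v\in\R^d$,
\begin{equation}\label{eq:collision}
\E\big[(\Gamma_Q+\Gamma_{Q'})^{2p}(1+|Gv|)^{-p}\big]\le C(1+|v|)^{-p/2}.
\end{equation}

The set $GQ$ meets the supports of at most $C\Gamma_Q^p$ of the functions $\phi_{t,v}$. By (i), $\E|U_0|\le C|\cM_0|$. For $t\ge1$, call an ordered pair of cells of level $t$ a \emph{conflict} if they contain points $x_i,x_j\in X'$ with different labels. The two cells may be equal. By \eqref{eq:wrong}, every element of $U_t$ comes from a conflict $(Q,Q')$ with $|G(z_Q-z_{Q'})|\le C(\Gamma_Q+\Gamma_{Q'})r_t$. So \eqref{eq:collision} gives
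\[
\E|U_t|\le C\sum_{\text{conflicts }(Q,Q')}\big(1+|z_Q-z_{Q'}|/r_t\big)^{-p/2}.
\]
For each conflict fix $x_i,x_j$, and let $l\le t$ be the largest integer, possibly negative, with $|x_i-x_j|\le2^{-l}$. Then $1+|z_Q-z_{Q'}|/r_t\ge2^{t-l}/8$. Write $l_+=\max\{l,0\}$. By (ii), or by (i) if $l<0$, one of the two points lies in a cell of $\cM_{l_+}$. Hence at most $C|\cM_{l_+}|2^{2k(t-l)}$ conflicts have this value of $l$. Since $p/2-2k\ge\beta+1$,
\begin{equation}\label{eq:expected}
\E\|u^G\|_{H^s}^2\le C\sum_{t\ge0}\ \sum_{l\le t}2^{\beta l}|\cM_{l_+}|\,2^{-(t-l)}\le C\cost(\cM).
\end{equation}

\emph{Step 3: averaging.} The function $F(x)=\E\,g^G(Gx)$ takes values in the simplex, and $F(x_i)=e_{y_i}$ on $X'$. Because $\psi$ vanishes at $0$, we must remove low frequencies before bounding an RKHS norm. Take a real even Schwartz function $\zeta$ on $\R^p$ with $0\le\hat\zeta\le1$ and $\hat\zeta=1$ on the unit ball. Let $\zeta_\epsilon(z)=\epsilon^p\zeta(\epsilon z)$ for $0<\epsilon\le1$.

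The values of $u^G$ have $\ell_1$ norm at most $2$, and its support lies in $\bigcup_{Q\in\cP_0}B(Gz_Q,C\Gamma_Q)$. Also $|\zeta_\epsilon(z)|\le C\epsilon^p(1+\epsilon|z|)^{-p}$. By \eqref{eq:collision} and \eqref{eq:pack}, for every $x\in\R^d$,
\[
\E\big|(\zeta_\epsilon*u^G)(Gx)\big|_1
\le C\epsilon^p\sum_{Q\in\cP_0}\E\big[\Gamma_Q^{2p}(1+\epsilon|G(x-z_Q)|)^{-p}\big]\le C\epsilon^{p-k}.
\]
Fix $\epsilon$ so that this is at most $\frac14$. Put $\tilde u^G=u^G-\zeta_\epsilon*u^G$ and $f(x)=\E\,\tilde u^G(Gx)$. Then $|e_{a_0}+f-F|_1\le\frac14$ everywhere.

Let $\varsigma$ be the radial probability density on $\R^p$ under which $|\xi|$ has density $\psi$. By \eqref{eq:matern},
\[
K(x,x')=\E\int e^{\mathrm i\langle\xi,Gx\rangle}e^{-\mathrm i\langle\xi,Gx'\rangle}\varsigma(\xi)\,d\xi.
\]
Fourier inversion expresses $f$ in these features, with coefficients proportional to $\widehat{\tilde u^G}/\varsigma$. These coefficients vanish for $|\xi|<\epsilon$, and $1/\varsigma(\xi)\le C|\xi|^{2s}$ for $|\xi|\ge\epsilon$. Hence, by \eqref{eq:expected},
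\[
\sum_a\|f_a\|^2\le C\,\E\int\frac{|\widehat{\tilde u^G}|^2}{\varsigma}\le C\,\E\|u^G\|_{H^s}^2\le C\cost(\cM).
\]
The classifier $h=\frac45(e_{a_0}+f)$ is bounded, and its margin on $X'$ is at least $\frac45\cdot\frac34>\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemmas~\ref{lem:comb} and~\ref{lem:upper} give a classifier with $\Omega(h)\le C\cut(y)$ and no loss on $X'$. Its total loss is at most $\mu(X\setminus X')$, so $J(y)\le C\cut(y)$.

Conversely, let $h$ be any bounded kernel classifier, and let $\ell_i=\Phi(\rho_h(x_i,y_i)/\gamma)$. Suppose $y_i\ne y_j$ and $\ell_i,\ell_j<\frac12$. Then $h(\cdot,y_i)-h(\cdot,y_j)$ exceeds $\gamma/2$ at $x_i$ and is below $-\gamma/2$ at $x_j$, so $(i,j)$ is a jump. Thus $\one_{y_i\ne y_j}\le2\ell_i+2\ell_j+\one_{(i,j)\text{ is a jump}}$. Multiply by $S_{ij}$ and sum. Lemma~\ref{lem:lower} gives $\cut(y)\le C\sum_iw_i\ell_i+C\Omega(h)$.
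\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
For any three groups of points and any nonnegative $S$,
\begin{equation}\label{eq:triangle}
\cut_S(+,-,+)\le\cut_S(+,-,-)+\cut_S(-,-,+).
\end{equation}
Take the points $-r,0,r$ on a line, and let $r\to0$. We may assume $d=1$: restriction to the line and extension by a Gaussian factor do not increase the RKHS norm, and the functions we extend have no offset. Two-class classifiers correspond to functions $g=h(\cdot,1)-h(\cdot,2)$ with $|g|\le1$.

Let $\omega=2.2\gamma/r$ and $g(z)=\sin(\omega z)\big(\frac{\sin(z/2)}{z/2}\big)^2$. For small $r$ this odd function exceeds $\gamma$ at $r/2$ and at $3r/2$. Its spectrum lies in $[-\omega-1,\omega+1]$. Its translates and their negatives show that the two labelings on the right of \eqref{eq:triangle} have $J=O(e^{(\omega+1)^2/2})$.

If $J$ were a cut, the alternating labeling would satisfy the same bound for all weights. With large weights we would obtain $g=b+f$ with $|g|\le1$, $\|f\|^2=O(e^{(\omega+1)^2/2})$ and all margins at least $0.9\gamma$. Then $g(r)-2g(0)+g(-r)\ge3.6\gamma$. Let $\omega'=2.5\gamma/r$. The part of $f$ with frequencies beyond $\omega'$ has supremum $O(\|f\|e^{-\omega'^2/4})=o(1)$. Bernstein's inequality, applied to the rest of $g$, bounds the second difference by $(r\omega')^2+o(1)\le3.125\gamma+o(1)$. This is a contradiction.
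\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
Take $k=d$. For the upper bound, apply Lemma~\ref{lem:comb}, and then Step~1 of the proof of Lemma~\ref{lem:upper} with $G$ the identity. Choose $t_0$ with $2^{t_0}\ge4\sqrt d$. By \eqref{eq:wrong}, (i) and (ii), we have $|U_t|\le C|\cM_{(t-t_0)_+}|$. By \eqref{eq:sobolev}, the difference of the two coordinates of $g^G$ has the form $b+f$ with $\|f\|^2\le C\cut(y)$. It equals $y$ on $X'$ and takes values in $[-1,1]$, so its loss is at most $4\mu(X\setminus X')$.

For the lower bound, let $g=f+b$ have total weighted loss $\Lambda$. If $y_i\ne y_j$, then either one of the two squared errors is at least $\frac14$, or $|f(x_i)-f(x_j)|\ge1$. Use the latter condition to define jumps. As in the proofs of Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}, it suffices to bound the cost of the split cells by $C(\|f\|^2+\Lambda)$. Put $r_*=m^{-1/(d+\beta)}$. A heavy cell with $2r_Q\le r_*$ has $r_Q^{-\beta}\le\eta^{-1}r_*^{-\beta}$ by \eqref{eq:regular}. So every active cell has $r_Q\ge r_*/C$.

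There is $c_0\in(0,1)$ with the following property. For every ball $B$ of radius $r\le1$ centered in $\cX$ and every polynomial $P$ of degree less than $D$, the set $B\cap\cX$ contains a ball of radius $c_0r$ on which $|P|\ge c_0\sup_B|P|$. Indeed, by convexity $B\cap\cX$ contains a ball of radius comparable to $r$, and all norms on these polynomials are equivalent.

Take $L_0$ and $\theta'$ from Lemma~\ref{lem:LK} with $M=1+4/c_0$ and $\theta=1$. Whitney's theorem bounds the uniform distance of a function on a ball from the polynomials of degree less than $D$ by $C(d,D)$ times its largest $D$-th difference in the ball \citep{Dekel04}. Decrease $\theta'$ so that $C(d,D)\theta'\le1$. Choose a constant $L\ge2+9L_0$ with $c_0Lr_Q\ge r_*$ for all active cells, and put $B_Q=B(z_Q,Lr_Q)$.

The cells with $Lr_Q>1$ have total cost at most $C$. If any cell is split then $\|f\|\ge\frac12$, so these cells are accounted for. The split cells for which $B_Q$ contains a $D$-th difference of size at least $\theta'$ cost at most $C\|f\|^2$, by Lemma~\ref{lem:bessel}.

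For any other split cell, Lemma~\ref{lem:LK} forces $\sup_{B_Q}|g|>M$, and $g$ is within $1$ of a polynomial on $B_Q$. Hence $|g|\ge3$ on a ball of radius $c_0Lr_Q$ in $B_Q\cap\cX$. By \eqref{eq:regular}, the loss inside $B_Q$ is at least $mr_Q^d/C$. The balls $B_Q$ of one level have bounded overlap, so level $t$ has at most $C\Lambda/(mr_t^d)$ such cells. Their total cost is at most $C\Lambda m^{-1}\sum_{r_t\ge r_*/C}r_t^{-d-\beta}\le C\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:discs}}

\begin{proof}
Let $\phi$ be a smooth probability density supported in $\disc$, and define
\[
\lambda f=\int\phi(x')\big(f(x',r)-2f(x',0)+f(x',-r)\big)\,dx'.
\]
For $q=1$ there is no integral. We have $\lambda f\ge1$ and $\|\lambda\|^2=\int|\hat\phi(\xi')|^2(2-2\cos r\xi_z)^2d\sigma(\xi)$. Since $\hat\phi$ decays rapidly, the average of $|\hat\phi(\xi')|^2$ over the sphere $|\xi|=u$ is at most $Cu^{1-q}$. As $\sigma$ is radial, $\|\lambda\|^2\le CI(r)$, which proves the first claim. The second follows from $\min\{1,r|\xi|\}^4\le(r|\xi|)^{q-1+a}$.
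\end{proof}

\subsection{Proof of Theorem~\ref{thm:svm}}

\begin{proof}
\emph{Below the threshold.} Let $s=\nu+d/2<\frac32$. The theorem of \citet{Bourdaud91} and \citet{Oswald92} states that $\||f|\|_{H^s}\le C\|f\|_{H^s}$ for $0<s<\frac32$. By dilation, the same inequality holds for the homogeneous seminorm $|\cdot|_s$.

We deduce that $\|(f-a)_+\|\le C\|f\|$ uniformly in $a\ge0$. The $L^2$ part is clear. For $f\in C_c^\infty$, take a smooth cutoff $\chi\ge0$ equal to $1$ near the origin. Then $(f-a)_+=(f-a\chi(\cdot/R))_+$ for large $R$, and $|\chi(\cdot/R)|_s\to0$ because $s>d/2$. This bounds the seminorm. General $f$ follow by density and weak compactness.

Let $T$ clip a number to $[-1,1]$. The function $T(f+b)-T(b)$ is a signed sum of at most four terms of the form $f$ or $(\pm f-a)_+$ with $a\ge0$. So its norm is at most $C\|f\|$. The scores $\pm\frac12T(f+b)$ form a bounded classifier whose loss is at most the hinge loss of $f+b$. Hence $J\le C\Jsvm$. Conversely, for a bounded classifier $h$, the hinge loss of $(h(\cdot,1)-h(\cdot,2))/\gamma$ is at most $1+1/\gamma$ times the loss of $h$. Hence $\Jsvm\le CJ$, and Theorem~\ref{thm:main} applies.

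\emph{The other cases.} We work in a subspace $\R^q$ with $q=\min\{d,3\}$. For large $R$, the function
\[
f_0(x)=\int_{|\xi|\le R}\xi_z\sin\langle\xi,x\rangle\,d\sigma(\xi)
\]
belongs to the RKHS, is smooth and odd in $z$, and has $\partial_zf_0(0)>0$. Choose $\disc$ so small that $\partial_zf_0>0$ on $\disc\times\{0\}$. Place the data on the three discs $\disc\times\{-r,0,r\}$. Multiples of $f_0(x',z\pm r/2)$ show that the two labelings on the right of \eqref{eq:triangle} have $\Jsvm=O(r^{-2})$, for all weights.

Balls of $\cH$ are equicontinuous. So for sufficiently dense data and large weights, Lemma~\ref{lem:discs} gives $\Jsvm\ge1/(CI(r))$ for the alternating labeling. By \eqref{eq:triangle}, $\Jsvm$ is not a cut if $I(r)=o(r^2)$. For $q=3$ this always holds, by dominated convergence, since
\[
r^{-2}I(r)=\int\min\{(r|\xi|)^2,(r|\xi|)^{-2}\}\,d\sigma(\xi).
\]
For $d\le2$ it holds for the Gaussian kernel and for Mat\'ern kernels with $d+2\nu>3$, because $\sigma$ then has a finite moment of some order $a$ with $3-d<a\le5-d$.

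Finally let $d+2\nu=3$, so that $\cH=H^{3/2}$. Direct integration gives $I(r)=O(r^2)$. Take an odd Schwartz function $g$ with $g'(0)=1$ and spectrum in $\{1<|\xi|<2\}$, and a cutoff $\chi$ equal to $1$ on $\disc$. Replace $f_0$ by
\[
\chi(x')\,\frac1N\sum_{j=1}^N2^{-j}g(2^jz).
\]
This function is odd in $z$ and has slope $1$ on $\disc\times\{0\}$. Its squared norm is $O(1/N)$, because the summands have bounded norms and disjoint spectra. For small $r$, the two labelings on the right of \eqref{eq:triangle} now cost $O(r^{-2}/N)$, while the alternating one costs at least $r^{-2}/C$. Since $N$ is arbitrary, $\Jsvm$ is not a cut.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Let $q=\min\{d,3\}$. Choose $a\in(0,2)$ such that $\sigma$ has a finite moment of order $a$ and $\varepsilon_0=q+a-3>0$. Then $1-\kappa(t)=O(t^a)$ and $I(r)=O(r^{2+\varepsilon_0})$. We also use that $\kappa$ is positive, decays exponentially, and has a continuous negative derivative on $(0,\infty)$.

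\emph{A constraint problem.} For $u,v,w\in\{\pm1\}$, let $\mathsf T(u,v,w)$ be the constraint $v\in\{u,w\}$. Reading $+1$ as true,
\[
u\vee w\iff\mathsf T(u,1,w),\qquad u\ne w\iff\mathsf T(u,1,w)\wedge\mathsf T(u,-1,w),
\]
\[
u\vee w\vee w'\iff\exists v:\ \mathsf T(u,v,w)\wedge\mathsf T(v,1,w').
\]
Use a fresh variable with a prescribed value for each occurrence of a constant. These replacements preserve planarity of the incidence graph. Planar 3SAT is NP-hard \citep{Lichtenstein82}, so it is NP-hard to decide a planar system of $N$ such constraints with some prescribed values.

Replace each variable by a tree of degree at most three. Draw the resulting graph without crossings along the lines of a grid of polynomial size \citep{Valiant81}. Each constraint becomes a T-shaped junction. After refining the grid by a constant factor and rerouting near the junctions, its middle variable arrives along the stem.

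\emph{The data.} Let $r=N^{-A}$ for a large integer constant $A$, and scale the grid to spacing $2/r$. At a junction use coordinates $(x',z)\in\R^q$ centered there, with the $z$-axis along the bar of the T. Delete the part of the bar with $0<|z|<r$. Attach the discs $\{|x'|\le\frac12\}\times\{z\}$, for $z=r,0,-r$, to the three ends. Each variable is now a connected set, which we call its wire. The \emph{arms} of a junction are its three discs and the three straight pieces within distance $1/r$ of it. Points of different wires are at least $1/(2r)$ apart, unless both lie on the arms of one junction.

The data are the points of the wires with all coordinates in $\delta\Z$, where $\delta=r^{A'}$ for an integer $A'>4/a$. All weights equal $r^{-4}$. One point on the wire of each prescribed variable is labeled. The number $n$ of points is polynomial in $1/r$.

\emph{Unsatisfiable systems.} Suppose $f+b$ has objective at most $\frac12r^{-2-\varepsilon_0}$ for some admissible labeling. Then all margins are at least $\frac12$, and $\|f\|\le r^{-2}$. Every point of a wire is within $O(\delta)$ of a data point, and $|f(x)-f(\tilde x)|\le C\|f\|\,|x-\tilde x|^{a/2}$. So for small $r$ we have $|f+b|\ge\frac14$ on all wires, and $f+b$ has constant sign on each wire. These signs respect the prescribed values, so they violate some constraint. The three discs of that junction have alternating signs. By Lemma~\ref{lem:discs}, $\|f\|^2\ge r^{-2-\varepsilon_0}/C$. Thus the optimum is at least $r^{-2-\varepsilon_0}/C$ in all cases.

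\emph{Satisfiable systems.} Label the wires by a solution. Let $f=\sum_v\omega_vy_vK(\cdot,v)$, where $v$ ranges over the integer points of the drawing. Set $\omega_v=M/r$ at the two points $(0,\pm1)$ of each junction and $\omega_v=1$ elsewhere, where $M$ is a large constant. Then $\|f\|\le\sum_v\omega_v\le N^{O(1)}/r$, with an exponent independent of $A$. We show that the margin at every data point $x$ is bounded below by a positive constant.

The terms with $|x-v|\ge1/(2r)$ contribute $o(1)$ in total. Suppose that $x$ is on no arm, or that it is on the arms of a junction whose three labels agree. Then all remaining terms have the correct sign, and one of them has $|x-v|\le1$. So the margin is at least $\kappa(1)-o(1)$.

Otherwise $x=(x',z)$ is on the arms of a junction whose two halves of the bar have opposite labels. The remaining terms from outside these arms have the correct sign. Pair the points $(0,j)$ and $(0,-j)$ for $1\le j\le1/r$. Each pair contributes $0$ if $z=0$, and contributes with the correct sign if $z\ne0$. On the stem and the middle disc, the margin is therefore at least $\kappa(1)-o(1)$.

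On the rest of the arms, the stem contributes at most $Ce^{-|z|/C}$ in absolute value. For $|z|\ge1$, the pair $j=\lceil|z|\rceil$ contributes at least $\kappa(1)-\kappa(2|z|)$. This gives margin at least $\kappa(1)/2$ once $|z|$ exceeds a constant $R$. For $r\le|z|\le R$ and $|x'|\le\frac12$, the condition $\kappa'<0$ and compactness give $|K(x,(0,1))-K(x,(0,-1))|\ge|z|/C$. The pair $j=1$ then contributes at least $M/C$, which dominates the stem when $M$ is large.

A constant multiple of $f$ thus has no hinge loss, and the optimum is at most $N^{O(1)}r^{-2}$. For large $A$ the two cases differ by a factor of at least $r^{-\varepsilon_0/2}$, which exceeds $n^\varepsilon$ for some $\varepsilon>0$.
\end{proof}

\end{document}
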